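# Globalized Γ-Robust Paths and Trees under Non-Convex Uncertainty Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In globalized Γ-robust optimization, an uncertainty reserve specifies how much additional cost is tolerated when a given number of coefficients deviate. Combinatorial algorithms have been given for convex reserves. Rounding, fixed charges and gaps between the considered values of Γ can all destroy convexity.

We ask which reserves keep the shortest-path and the minimum-spanning-tree problem with non-negative data tractable. The answer depends on two efficiently computable parameters of the reserve, its width $w$ and its arcade number $\kappa$. Assume FPT ≠ W[1] and take any recursively enumerable family of reserves. Then each of the two problems is polynomial-time solvable if and only if $w$ is bounded, and the shortest-path problem is solvable in pseudo-polynomial time if and only if $\kappa$ is bounded. For shortest paths and fixed $w$, our runtime exponent is $\lceil w/2\rceil+O(1)$, which is optimal up to the additive constant under the $k$-SUM conjecture. Strictly concave reserves make both problems strongly NP-hard. For polynomially bounded numbers, the two problems nevertheless separate: spanning trees have a randomized fixed-parameter algorithm in $w$, whereas shortest paths are W[1]-hard.

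**Keywords:** Globalized Robust Optimization, Gamma-Uncertainties, Computational Complexity, Shortest Paths, Spanning Trees

**Mathematics Subject Classification:** 90C17 - 90C27 - 90C60 - 68Q27

## 1 Motivation

A strictly Γ-robust solution is protected against up to Γ deviating cost coefficients. Much of the appeal of this model comes from the theorem of Bertsimas and Sim (2003) that it preserves the polynomial-time solvability of 0/1-problems. Globalized robustness, due to Ben-Tal et al. (2006), lets the protection decrease gradually as the scenario becomes more extreme. Bärmann et al. (2019) combine the two ideas by means of an *uncertainty reserve* $f$. An adversary who lets $k$ coefficients deviate has to pay $f(k)$.

For arbitrary $f$, Bärmann et al. derive a mixed-integer formulation. Their combinatorial results for this model require $f$ to be convex and to be prescribed on a whole integer interval. Their hardness results concern a different model, in which the reserve depends on the magnitude of the deviations. However, a planner easily ends up outside the convex case. Reserves are granted in whole monetary units, the first disruption may release a lump sum, and guarantees may be specified for a few values of Γ only. This raises the question of which shapes of a reserve actually cause computational difficulty.

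We study this question for the shortest-path problem (SPP) and the minimum-spanning-tree problem (MSTP), the two polynomial-time solvable benchmarks of Bärmann et al. We call an interval an *arch* if the reserve lies strictly above its chord there. The length of the longest arch governs polynomial-time solvability, regardless of how many arches there are, where they lie and how high they are. For shortest paths, the longest row of adjacent arches with decreasing slopes governs pseudo-polynomial solvability. Our reductions work for every reserve that contains the respective pattern. Under the assumption FPT ≠ W[1], they therefore yield a classification, which is stated in Theorem 2.3.

The picture resembles that for min-max problems with an explicit list of scenarios. There, SPP and MSTP are weakly NP-hard for a fixed number of at least two scenarios and strongly NP-hard in general, see Kouvelis and Yu (1997) and Aissi et al. (2009). In our setting, there are exponentially many scenarios, but all of them come from a single vector of deviations. The arcade number measures how many independent criteria the reserve can extract from this vector. Our first reduction and the last step of our algorithm for short arcades adapt standard arguments from that literature.

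A second related area is optimization under symmetric norms. Chakrabarty and Swamy (2019) control all sums of largest entries up to a factor of $1+\varepsilon$ by logarithmically many thresholds. Chen et al. (2025) give approximation algorithms for paths and other structures, and Alemán Espinosa et al. (2026) do so for packing problems with a hard norm constraint. The results below are exact. In particular, we show that $O(\kappa+1)$ thresholds represent the objective without any loss.

Section 2 defines the two parameters and states the classification. Sections 3 and 4 contain the algorithms for small width and for short arcades respectively. The reductions follow in Section 5, and Section 6 concludes.

## 2 The Shape of an Uncertainty Reserve

### 2.1 The Globalized Γ-Robust Counterpart

We are given a graph with $n$ edges, where parallel edges are allowed. Each edge $e$ has a nominal cost $\underline c_e\in\mathbb Q_+$ and a deviation $\hat c_e\in\mathbb Q_+$. A solution $x$ is a directed $s$-$t$-path for SPP and a spanning tree for MSTP. We assume that a solution exists.

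For a multiset $Y$ of non-negative numbers, let $y_{(k)}$ be its $k$-th largest entry, with $y_{(k)}:=0$ for $k>|Y|$. Let $T_k(Y):=y_{(1)}+\dots+y_{(k)}$, which is non-decreasing and concave in $k$. For a multiset $x$ of edges, $T_k(x)$ and $\hat c_{(k)}$ refer to the deviations of these edges. The globalized Γ-robust counterpart minimizes

$$\operatorname{grob}(x)=\underline c(x)+\max_{0\le k\le\bar\Gamma}\{T_k(x)-f(k)\},\tag{1}$$

where $1\le\bar\Gamma\le n$. Throughout, a *reserve* is a non-decreasing function $f\colon\{0,\dots,\bar\Gamma\}\to\mathbb Z_+$, given by its table of values. We write $\Delta_kf:=f(k)-f(k-1)$.

This covers the setting of Bärmann et al. (2019, Theorem 3.2), in which the maximum ranges over an arbitrary set $\mathit\Gamma$ with largest element $\bar\Gamma$ and $f$ need not be monotone. As $T_k$ is non-decreasing, passing to $k\mapsto\min\{f(\Gamma)\mid\Gamma\in\mathit\Gamma,\ \Gamma\ge k\}$ does not change the objective. Rational values can be scaled to integers.

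The *magnitude* $U$ of an instance is $\max\{1,f(\bar\Gamma),\max_e\underline c_e,\max_e\hat c_e\}$ times the least common denominator of the data. An algorithm is *pseudo-polynomial* if its runtime is polynomial in $n$ and $U$. In all our algorithms, we first scale $\underline c$, $\hat c$ and $f$ by this denominator. The encoding length of the instance is denoted by $|I|$, and we set $D:=\{0\}\cup\{\hat c_e\mid e\text{ an edge}\}$.

We need two elementary identities. The first concerns unions of multisets:

$$T_k(Y\cup Z)=\max_{i+j=k}\{T_i(Y)+T_j(Z)\}.\tag{2}$$

The second underlies the theorem of Bertsimas and Sim. For $\theta\ge0$, we have

$$E_\theta(Y):=\sum_{y\in Y}[y-\theta]^+=\max_{k\ge0}\{T_k(Y)-k\theta\}.\tag{3}$$

This maximum is attained exactly at those $k$ with $y_{(k)}\ge\theta\ge y_{(k+1)}$, where $y_{(0)}:=\infty$.

Identity (2) disposes of convex reserves. If we add $\bar\Gamma$ compulsory edges with deviations $\Delta_1f\le\dots\le\Delta_{\bar\Gamma}f$ and no nominal cost, the strict $\bar\Gamma$-robust objective equals $\operatorname{grob}(x)+f(\bar\Gamma)$. Our interest is thus in the non-convex case.

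### 2.2 Arches and Arcades

**Definition 2.1.** *An integer interval $[a,b]\subseteq[0,\bar\Gamma]$ with $b-a\ge2$ is an* arch *of $f$ if*
$$f(k)>f(a)+\sigma\cdot(k-a)\quad(\forall\, a<k<b),\qquad\text{where }\sigma:=\frac{f(b)-f(a)}{b-a}.$$
*We call $\sigma$ its slope and $b-a$ its length. The* width *$w(f)$ is the largest length of an arch, or $1$ if there is none.*

*An* arcade *of $m$ arches is a sequence $k_0<\dots<k_m$ such that the intervals $[k_{j-1},k_j]$ are arches with strictly decreasing slopes. The* arcade number *$\kappa(f)$ is the largest such $m$, or $0$ if there is no arch.*

Both parameters are invariant under scaling. They can be computed in polynomial time by listing all arches and solving a longest-path problem in an acyclic graph on them. A reserve is convex exactly if it has no arch.

**Example 2.2.** Let $\bar\Gamma\ge2$.

1. *Rounding.* Let $f(k)=\lceil\beta k^2\rceil$ with $\beta>0$. An interior point $k$ of an arch $[a,b]$ fulfils $\beta(k-a)(b-k)<1$. Hence $w\le1+2/\sqrt\beta$, independently of $\bar\Gamma$.
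2. *Gaps.* Let a strictly increasing convex function be prescribed only on a set $\mathit\Gamma\ni0$. After the normalization above, the arches are the intervals of length at least $2$ that start in $\mathit\Gamma$ and end no later than its next element. Thus $w$ is the largest distance between consecutive elements of $\mathit\Gamma$. The slopes of adjacent arches cannot decrease, so $\kappa\le1$.
3. *A fixed charge.* Let $f(0)=0$ and $f(k)=\lambda_0+\lambda k$ for $k\ge1$, with $\lambda_0>0$. All arches start at $0$, and we have $w=\bar\Gamma$ and $\kappa=1$.
4. *Strict concavity.* For $f(k)=k(2\bar\Gamma-k)$, we have $w=\bar\Gamma$ and $\kappa=\lfloor\bar\Gamma/2\rfloor$.

For a family $\mathcal F$ of reserves, let SPP($\mathcal F$) and MSTP($\mathcal F$) denote the problems of minimizing (1) on instances with $f\in\mathcal F$.

**Theorem 2.3.** *Let $\mathcal F$ be a recursively enumerable family of reserves, and assume* FPT ≠ W[1].

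*(a) SPP($\mathcal F$) is polynomial-time solvable if and only if $w$ is bounded on $\mathcal F$. The same holds for MSTP($\mathcal F$).*

*(b) SPP($\mathcal F$) is solvable in pseudo-polynomial time if and only if $\kappa$ is bounded on $\mathcal F$.*

The "if" directions need neither of the two assumptions. The proof is completed in Section 5.3.

## 3 Uncertainty Reserves of Small Width

### 3.1 Localizing the Adversary

A reserve of small width may have very many arches. We first show that each solution is only affected by one short interval.

Let $\check f$ be the largest convex function on $\{0,\dots,\bar\Gamma\}$ with $\check f\le f$. We call $k$ a *contact point* if $\check f(k)=f(k)$, which includes $0$ and $\bar\Gamma$. Between consecutive contact points $a<b$, the function $\check f$ is affine. Hence either $b-a=1$ or $[a,b]$ is an arch, and in both cases $b-a\le w$.

A *window* consists of consecutive contact points $a<b$ and values $\alpha\ge\beta$ from $D$ such that
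$$\alpha\ge\Delta_a\check f\ \text{ if }a>0,\qquad\beta\le\Delta_{b+1}\check f\ \text{ if }b<\bar\Gamma.$$
There are $O(n^3)$ windows. A *colouring* of a multiset of edges for this window divides it into

- exactly $a$ *high* edges with deviations at least $\alpha$,
- exactly $b-a$ *middle* edges with deviations in $[\beta,\alpha]$,
- any number of *low* edges with deviations at most $\beta$.

The *weight* of the coloured multiset is its nominal cost plus the deviations of its high edges.

**Lemma 3.1.** *Every multiset $x$ of more than $\bar\Gamma$ edges has a colouring for some window. For every coloured multiset $x$ with middle edges $M$, we have*
$$\operatorname{grob}(x)=\operatorname{weight}(x)+\max_{0\le i\le b-a}\{T_i(M)-f(a+i)\}.\tag{4}$$

*Proof.* The function $\varphi(k):=T_k(x)-\check f(k)$ is concave, with increments $\hat c_{(k)}-\Delta_k\check f$. Choose consecutive contact points $a<b$ such that $[a,b]$ contains a maximizer of $\varphi$. The increment at $a$ is non-negative if $a>0$, and that at $b+1$ is non-positive if $b<\bar\Gamma$. Thus $\alpha:=\hat c_{(\max\{a,1\})}$ and $\beta:=\hat c_{(b+1)}$ define a window. Sorting the edges by deviation gives a colouring.

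Now consider any colouring. The conditions on $\alpha$ and $\beta$ imply that $\varphi$ is non-decreasing on $[0,a]$ and non-increasing on $[b,\bar\Gamma]$. For $k\le a$, this gives
$$T_k(x)-f(k)\le\varphi(k)\le\varphi(a)=T_a(x)-f(a).$$
In the same way, every $k\ge b$ is dominated by $b$. Finally, $T_{a+i}(x)$ is the total deviation of the high edges plus $T_i(M)$ for $0\le i\le b-a$. □

### 3.2 Shortest Paths

By Lemma 3.1, it suffices to enumerate the middle deviations. For paths, the meet-in-the-middle idea of Horowitz and Sahni (1974) halves the resulting exponent.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every fixed $w$, SPP with reserves of width at most $w$ can be solved in time $O(n^{\lceil w/2\rceil}|I|^C)$.*

*Proof.* Add a loop at $t$ with zero cost and deviation. We may optimize over $s$-$t$-walks, viewed as multisets of edges, since deleting cycles does not increase (1). Using the loop, every path extends to a walk with more than $\bar\Gamma$ edges and the same value. It thus suffices to minimize (4) over all coloured walks.

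Fix a window, and set $\ell_1:=\lceil(b-a)/2\rceil$ and $\ell_2:=\lfloor(b-a)/2\rfloor$. We split a coloured walk after its $\ell_1$-th middle edge. We enumerate the node $v$ at which this happens and the number $h$ of high edges before it.

For each sequence $\mu\in(D\cap[\beta,\alpha])^{\ell_1}$, let $p(\mu)$ be the least weight of an $s$-$v$-walk with $h$ high edges, middle deviations $\mu$ in this order, and low edges otherwise. This is a shortest-path problem with non-negative weights in a product graph that counts high and middle edges. Likewise, for sequences $\nu$ of length $\ell_2$, let $p'(\nu)$ be the least weight of a $v$-$t$-walk with $a-h$ high edges and middle deviations $\nu$. Sequences without a corresponding walk are discarded.

By (2) and (4), the concatenation of the two walks has value at most $\omega$ if and only if
$$p(\mu)+T_i(\mu)\le\omega-\max_{0\le j\le\ell_2}\{p'(\nu)+T_j(\nu)-f(a+i+j)\}\quad(\forall i=0,\dots,\ell_1).$$
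The left-hand sides form a point in $\mathbb Z^{\ell_1+1}$ that depends only on $\mu$. For given $\omega$, the right-hand sides form a point that depends only on $\nu$. We have to decide whether some point of the first kind is componentwise below some point of the second kind. For $N$ points in fixed dimension $d$, this takes $O(N\log^dN)$ operations (Bentley, 1980). Here $N=O(n^{\lceil w/2\rceil})$, and the logarithmic factor is $O(n)$ for fixed $w$.

A binary search over the integer $\omega$ finds the optimum. The number of windows, nodes, values of $h$ and search steps is bounded by a polynomial that does not depend on $w$. The same holds for the time to compute one value $p(\mu)$ or $p'(\nu)$. □

### 3.3 Minimum Spanning Trees

In this section, we attach $\bar\Gamma+1$ pendant edges with zero cost and deviation to the graph. All spanning trees then have the same number $r>\bar\Gamma$ of edges, so Lemma 3.1 applies.

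**Theorem 3.3.** *MSTP with a reserve of width $w$ can be solved in time $n^w|I|^{O(1)}$.*

*Proof.* Enumerate the window and the forest $M$ of middle edges. There are at most $\binom{2n+1}{b-a}=O(n^w)$ choices for $M$, and each one fixes the second term of (4).

Contract $M$. Replace each remaining edge $e$ by a high copy of weight $\underline c_e+\hat c_e$ if $\hat c_e\ge\alpha$ and by a low copy of weight $\underline c_e$ if $\hat c_e\le\beta$. If both copies exist, they are parallel. We need a minimum-weight spanning tree with exactly $a$ high and $r-b$ low copies. This is a minimum-weight common basis of a graphic and a partition matroid, which can be found in polynomial time (Edmonds, 1979). □

If the numbers are small, the enumeration of $M$ can be avoided. The proof uses exterior algebra in the manner of Brand et al. (2018) and Eiben et al. (2024).

**Theorem 3.4.** *MSTP with a reserve of width $w$ can be solved by a randomized algorithm in time $2^w(nU)^{O(1)}$ with error probability at most $1/3$.*

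*Proof.* Fix a window and an integer $\tau\in[-U,nU]$, and let $\ell:=b-a$. We call a set $M$ of $\ell$ edges with deviations in $[\beta,\alpha]$ *admissible* if
$$T_i(M)\le\tau+f(a+i)\quad(\forall i=0,\dots,\ell).\tag{5}$$
We will compute the least weight of a coloured spanning tree whose middle set is admissible. By Lemma 3.1, adding $\tau$ and minimizing over all windows and all $\tau$ gives the optimum.

Let $A$ be an oriented incidence matrix of the graph with one row deleted, and order its columns $A_e$ by non-increasing deviation. Any $r$ columns have a non-zero determinant exactly if they form a spanning tree. With indeterminates $y$ and $\xi_{ie}$, let $L$ be the $r\times(r-\ell)$-matrix whose $i$-th column is
$$\sum_{e:\,\hat c_e\ge\alpha}\xi_{ie}\,y^{\underline c_e+\hat c_e}A_e\quad\text{for }1\le i\le a,\qquad\sum_{e:\,\hat c_e\le\beta}\xi_{ie}\,y^{\underline c_e}A_e\quad\text{for }i>a.$$
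Define
$$Q:=\sum_{M\text{ admissible}}\Big(\prod_{e\in M}\xi_{0e}\Big)\det[A_M\mid L].$$
When we expand by multilinearity, different choices of edges produce different monomials in $\xi$. The non-zero terms belong to coloured spanning trees with an admissible middle set, and the exponent of $y$ is their weight. The desired value is therefore the lowest exponent of $y$ in $Q$.

The coefficients of the powers of $y$ have degree at most $r$ in $\xi$. If we substitute independent random integers from $\{1,\dots,R\}$ for $\xi$, a given non-zero coefficient vanishes with probability at most $r/R$ (Schwartz, 1980). The degree of $Q$ in $y$ is at most $2nU$. By interpolation, it remains to evaluate $Q$ at $y=0,\dots,2nU$.

If the evaluated matrix $L$ does not have full column rank, the value is $0$. Otherwise, we extend it to an invertible matrix $[Z_0\mid L]$. Let $W$ consist of the first $\ell$ rows of the inverse, with the first row multiplied by $\det[Z_0\mid L]$. Then $\det[Z\mid L]=\det(WZ)$ for every $r\times\ell$-matrix $Z$. Thus $Q$ is the single coordinate of
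$$\sum_{M\text{ admissible}}\ \bigwedge_{e\in M}\xi_{0e}WA_e\ \in\ {\textstyle\bigwedge^{\ell}}\,\mathbb Q^\ell.$$

To compute this sum, we scan the edges with deviations in $[\beta,\alpha]$ in the given order. For each pair $(i,z)$, we store the sum of the exterior products over those sets of $i$ scanned edges which have total deviation $z$ and fulfil (5) up to index $i$. Appending $e$ multiplies this sum by $\xi_{0e}WA_e$ and contributes to the pair $(i+1,z+\hat c_e)$, provided that $z+\hat c_e\le\tau+f(a+i+1)$. Each stored sum has at most $2^\ell$ coordinates, all of encoding length $(nU)^{O(1)}$. This proves the runtime bound.

To obtain a tree, we fix an optimal window and $\tau$. We then remove edges one at a time from the definition of $Q$ whenever its lowest exponent is unaffected. The remaining edges form an optimal tree. A sufficiently large $R=(nU)^{O(1)}$ bounds the total error probability by $1/3$. □

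## 4 Uncertainty Reserves with Short Arcades

The theorem of Bertsimas and Sim rests on the fact that one threshold $\theta$ in (3) determines the strict robust cost of a solution. We now show that for an arbitrary reserve, the arcade number bounds the number of thresholds needed. For a non-empty set $\Theta\subseteq D$, define
$$\operatorname{grob}_\Theta(x):=\underline c(x)+\max_{0\le k\le\bar\Gamma}\Big\{\min_{\theta\in\Theta}\{k\theta+E_\theta(x)\}-f(k)\Big\}.$$
By (3), we always have $\operatorname{grob}_\Theta(x)\ge\operatorname{grob}(x)$.

**Lemma 4.1.** *Let $g\le f$ be a concave function on $\{0,\dots,\bar\Gamma\}$. Then there is a function $h$ with $g\le h\le f$ which is the minimum of at most $2\kappa(f)+3$ affine functions.*

*Proof.* The concave functions between $g$ and $f$ form a non-empty compact set. Let $h$ maximize $\sum_kh(k)$ over this set, and let $0=p_0<\dots<p_J=\bar\Gamma$ be the end points of its maximal affine pieces.

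We claim that every open interval $(p_i,p_{i+2})$ contains an integer at which $h$ and $f$ agree. Otherwise, add $\eta(k-p_i)(p_{i+2}-k)$ to $h(k)$ on this interval, for a small $\eta>0$. The result is still at most $f$. Its second differences decrease inside the interval. They can increase only at $p_i$ and $p_{i+2}$, each of which is either a boundary point or has a strictly negative second difference. Hence the result is concave and has a larger sum, a contradiction.

We can therefore choose $u_j\in(p_{2j},p_{2j+2})$ with $h(u_j)=f(u_j)$ for $j=0,\dots,\lfloor J/2\rfloor-1$. For $j\ge1$, the breakpoint $p_{2j}$ lies strictly between $u_{j-1}$ and $u_j$. A concave function that is not affine on an interval lies strictly above its chord at all interior points. As $f\ge h$ with equality at both ends, $[u_{j-1},u_j]$ is an arch of $f$.

The slope of this arch is strictly larger than the last increment of $h$ on it, which in turn is at least the slope of the next arch. Thus the points $u_j$ form an arcade, and $\lfloor J/2\rfloor-1\le\kappa(f)$. □

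**Lemma 4.2.** *For every solution $x$, there is a set $\Theta\subseteq D$ with $|\Theta|\le4\kappa(f)+6$ and $\operatorname{grob}_\Theta(x)=\operatorname{grob}(x)$.*

*Proof.* Let $\tau:=\max_k\{T_k(x)-f(k)\}$, and apply Lemma 4.1 to $g(k):=T_k(x)-\tau$. Let $\psi$ be one of the resulting affine functions, with slope $\sigma$, and let $i\in\{0,\dots,\bar\Gamma\}$ maximize $g-\psi$.

If $i>0$, then $\hat c_{(i)}\ge\sigma$, and we put $\hat c_{(i)}$ into $\Theta$. If $i<\bar\Gamma$, then $\hat c_{(i+1)}\le\sigma$, and we put $\hat c_{(i+1)}$ into $\Theta$. For either of these thresholds $\theta$, Identity (3) gives
$$k\theta+E_\theta(x)-\tau=g(i)+(k-i)\theta.$$
As $g(i)\le\psi(i)$, the right-hand side is at most $\psi(k)$ for all $k\le i$ in the first case and for all $k\ge i$ in the second. Since $\bar\Gamma\ge1$, every $k$ is covered.

Doing this for all $\psi$ yields
$$\min_{\theta\in\Theta}\{k\theta+E_\theta(x)\}-\tau\le h(k)\le f(k)\quad(\forall k=0,\dots,\bar\Gamma),$$
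and hence $\operatorname{grob}_\Theta(x)\le\operatorname{grob}(x)$. □

Neither lemma uses the structure of the feasible set. It only enters in the last step.

**Theorem 4.3.** *SPP and MSTP with a reserve of arcade number $\kappa$ can be solved in time $(nU)^{O(\kappa+1)}$.*

*Proof.* By Lemma 4.2, it suffices to minimize $\operatorname{grob}_\Theta$ for each of the at most $(n+1)^{4\kappa+6}$ relevant sets $\Theta$. This objective is a non-decreasing function of the vector $(\underline c(x),(E_\theta(x))_{\theta\in\Theta})$. The vector is additive over the edges and lies in $\{0,\dots,nU\}^{|\Theta|+1}$.

For SPP, a graph search over pairs of a node and a vector finds all vectors in this range that are attained by $s$-$t$-walks. We take the best walk and delete its cycles, which increases no component.

For MSTP, we encode the vector as one integer in base $nU+1$. A spanning tree of a prescribed integer weight can be found in pseudo-polynomial time if there is one (Barahona and Pulleyblank, 1987). We try all values. □

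**Remark 4.4.** The knapsack problem, the third benchmark of Bärmann et al., is pseudo-polynomial for every reserve. For each $\tau$, process the items by non-increasing deviation. Use the number $k$, the total deviation and the weight of the chosen items as the state of a dynamic program that minimizes nominal cost. Discard the states with $k\le\bar\Gamma$ whose total deviation exceeds $\tau+f(k)$. Adding $\tau$ and taking the best result solves the problem.

## 5 Hardness for Every Wide Arch and Every Long Arcade

Our reductions have to work even if the arches are very flat. The integrality of $f$ provides enough room for this.

Let $k_0<\dots<k_m$ be an arcade with slopes $\sigma_1>\dots>\sigma_m$. These are positive fractions with denominators at most $\bar\Gamma$. Hence $1/\bar\Gamma\le\sigma_j\le f(\bar\Gamma)/2$ and $\sigma_j-\sigma_{j+1}\ge1/\bar\Gamma^2$. At an interior point of an arch, $f$ exceeds the chord by at least $1/\bar\Gamma$. We set
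$$H:=f(\bar\Gamma)+1,\qquad K:=k_0H-f(k_0).$$

**Lemma 5.1.** *Let $Y$ consist of $k_0$ copies of $H$, of $k_j-k_{j-1}$ numbers within $1/(3\bar\Gamma^2)$ of $\sigma_j$ for each $j=1,\dots,m$, and of $\bar\Gamma-k_m$ zeros. Then these groups are listed in decreasing order, and $T_k(Y)-f(k)$ attains its maximum at one of $k_0,\dots,k_m$.*

*Proof.* The order follows from the bounds above. At $k_0$, the expression equals $K$. For $k<k_0$, it is at most $(k_0-1)H<K$. At an interior point of an arch, it is at most $K+\bar\Gamma/(3\bar\Gamma^2)-1/\bar\Gamma<K$. For $k>k_m$, it is at most its value at $k_m$, as $f$ is non-decreasing. □

We call a series composition of bundles of parallel edges a *chain*. Its spanning trees coincide with its end-to-end paths, since both choose one edge from each bundle. A bundle with a single edge is a *bridge*.

### 5.1 One Wide Arch

The problem $k$-SUM asks whether one integer can be chosen from each of $k$ given lists such that their sum is zero.

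**Theorem 5.2.** *Given a reserve $f$ and an instance of $k$-SUM with $2\le k\le w(f)$, one can construct in polynomial time a chain and a number $B$ such that the minimum of (1) equals $B$ if the instance is solvable and exceeds $B$ otherwise. The chain has one edge per list entry and at most $\bar\Gamma$ further edges.*

*Proof.* Take an arch $[k_0,k_1]$ of length $w:=w(f)$ and slope $\sigma$. By adding lists $\{0\}$, we may assume that there are $w$ lists. Let $N\ge1$ bound the absolute values of their entries, and set $q:=3\bar\Gamma^2N$.

Each list becomes a bundle. An entry $z$ becomes an edge with deviation $\sigma+z/q$ and nominal cost $1-z/(2q)$. We add $k_0$ bridges with deviation $H$ and $\bar\Gamma-k_1$ bridges with deviation $0$, all without nominal cost.

If the entries chosen by $x$ sum to $Z$, then Lemma 5.1 gives
$$\operatorname{grob}(x)=w-\frac{Z}{2q}+\max\Big\{K,\ K+\frac Zq\Big\}=w+K+\frac{|Z|}{2q}.$$
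We choose $B:=w+K$. □

The $k$-SUM conjecture states that for no fixed $k\ge3$ and $\eta>0$ can lists of $n$ integers with $O(\log n)$ bits be handled in time $O(n^{\lceil k/2\rceil-\eta})$, see Abboud and Lewi (2013). Under this conjecture, Theorem 5.2 excludes a runtime of $O(n^{\lceil w/2\rceil-\eta})$ for *each single* reserve of width $w\ge3$. The exponent in Theorem 3.2 is then optimal up to an additive constant.

### 5.2 One Long Arcade

A single arch tests one equation with large numbers. An arcade can test many equations with small numbers. We describe them by *tokens*. A token has a *level* in $\{1,\dots,p\}$ and a *label* in $\{1,\dots,N\}$, and it is either *upper* or *lower*. A multiset of $2p$ tokens is *matched* if it contains, on each level, one upper and one lower token with the same label.

**Lemma 5.3.** *Let $\kappa(f)\ge2p$. In time polynomial in $N$ and the encoding length of $f$, one can compute a number $B$, a multiset $F$ of $\bar\Gamma-2p$ deviations, and a nominal cost and a deviation for each token, such that the following holds. If $x$ consists of any $2p$ tokens and of edges with deviations $F$ and no nominal cost, then $\operatorname{grob}(x)\ge B$, with equality if and only if the tokens are matched. The data are non-negative and have magnitude polynomial in $\bar\Gamma$, $f(\bar\Gamma)$ and $N$.*

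*Proof.* Take an arcade of $m=2p$ arches, and set $q:=(2N+4)\bar\Gamma^2$.

*Step 1: Simulating a strictly concave reserve.* Split each integer $f(k_j)-f(k_{j-1})$ into $k_j-k_{j-1}$ multiples of $1/q$, each at distance less than $1/q$ from $\sigma_j$. Let $v_j$ be one of them, and let $Y^0:=\{v_1,\dots,v_{2p}\}$. The multiset $F$ consists of all the other summands, $k_0$ copies of $H$ and $\bar\Gamma-k_{2p}$ zeros. With $v_{2p+1}:=0$, we have
$$v_j-v_{j+1}>(2N+2)/q\quad(\forall j=1,\dots,2p).\tag{6}$$
By construction and Lemma 5.1, $T_k(F\cup Y^0)\le K+f(k)$ holds for all $k\le\bar\Gamma$, with equality at $k_0,\dots,k_{2p}$.

For any multiset $Y$ of $2p$ non-negative numbers, let
$$\rho(Y):=\max_{0\le j\le2p}\{T_j(Y)-T_j(Y^0)\}\ \ge0.$$
We claim that
$$\max_{0\le k\le\bar\Gamma}\{T_k(F\cup Y)-f(k)\}=K+\rho(Y).\tag{7}$$
By (2), we have $T_k(F\cup Y)\le T_k(F\cup Y^0)+\rho(Y)$, which gives "$\le$". Conversely, the $k_j$ largest entries of $F\cup Y^0$ are $v_1,\dots,v_j$ and the $k_j-j$ largest entries of $F$. Therefore,
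$$T_{k_j}(F\cup Y)\ge T_{k_j-j}(F)+T_j(Y)=K+f(k_j)+T_j(Y)-T_j(Y^0)$$
for all $j=0,\dots,2p$, which gives "$\ge$".

*Step 2: Pricing the tokens.* On level $j$, the upper token with label $z$ has deviation $v_{2j-1}-z/q$, and the lower one has deviation $v_{2j}+z/q$. By (6), both lie in $[v_{2j},v_{2j-1}]$. The threshold $\theta_j:=v_{2j}-1/q$ lies strictly between $v_{2j+1}$ and $v_{2j}$. Hence a token exceeds $\theta_j$ exactly if its level is at most $j$.

A token with deviation $d$ gets the nominal cost
$$H-\frac1{p+1}\sum_{j=1}^p[d-\theta_j]^+.$$
All data lie in $[0,H]$ and are multiples of $1/((p+1)q)$, which proves the bound on the magnitude. We set
$$B:=K+2pH-\frac1{p+1}\sum_{j=1}^pE_{\theta_j}(Y^0).$$

Let $Y$ be the deviations of the tokens in $x$. By (7),
$$\operatorname{grob}(x)-B=\frac1{p+1}\Big(\rho(Y)+\sum_{j=1}^p\big(\rho(Y)+E_{\theta_j}(Y^0)-E_{\theta_j}(Y)\big)\Big).\tag{8}$$
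All summands are non-negative by (3). This is the classical link between majorization and convex sums, see Hardy et al. (1934). Thus $\operatorname{grob}(x)\ge B$, with equality exactly if $\rho(Y)=0$ and $E_{\theta_j}(Y)=E_{\theta_j}(Y^0)$ for all $j$.

*Step 3: The case of equality.* Suppose that equality holds, and let $i$ be the number of tokens of level at most $j$. Then
$$E_{\theta_j}(Y^0)=E_{\theta_j}(Y)=T_i(Y)-i\theta_j\le T_i(Y^0)-i\theta_j.$$
For $Y^0$ and $\theta_j$, the maximum in (3) is attained only at $2j$. It follows that $i=2j$ and $T_{2j}(Y)=T_{2j}(Y^0)$. Hence each level $j$ contains exactly two tokens, and their deviations sum to $v_{2j-1}+v_{2j}$. By (6), two upper tokens have a larger sum and two lower tokens a smaller one. So there is one of each kind, and their labels agree.

Conversely, matched tokens fulfil $T_{2j}(Y)=T_{2j}(Y^0)$ and $T_{2j-1}(Y)\le T_{2j-1}(Y^0)$, and exactly $2j$ of them exceed $\theta_j$. All summands in (8) then vanish. □

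We apply the lemma to two problems. In *three-dimensional matching*, we are given triples from $\{1,\dots,p\}\times V'\times V''$ with $|V'|=|V''|=p$ and ask for $p$ disjoint ones. This is NP-complete (Garey and Johnson, 1979).

In *partitioned subgraph isomorphism*, we are given a pattern graph with $m$ edges and no isolated nodes. We are also given a host graph whose nodes are divided into classes $V_u$, one for each pattern node $u$. We ask for nodes $z_u\in V_u$ such that $z_uz_v$ is a host edge for every pattern edge $uv$. This is W[1]-hard in $m$, even for complete patterns (Fellows et al., 2009).

**Theorem 5.4.** *Given a reserve $f$, there are polynomial-time reductions to the minimization of (1)*

*(a) from three-dimensional matching with $2p\le\kappa(f)$ to SPP and MSTP on a chain,*

*(b) from partitioned subgraph isomorphism with $4m\le\kappa(f)$ to SPP on a series-parallel graph.*

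*In both cases, the magnitude is polynomial in $\bar\Gamma$, $f(\bar\Gamma)$ and the size of the given instance.*

*Proof.* In both constructions, the multiset $F$ from Lemma 5.3 is realized by bridges, and we ask whether the optimum equals $B$. If one of the bundles below is empty, the given instance is trivially unsolvable.

(a) Number the triples by $1,\dots,N$, and create one bundle for each element of $V'$ and of $V''$. The triple $(j,v',v'')$ with number $z$ contributes two tokens of level $j$ and label $z$. The upper one goes to the bundle of $v'$ and the lower one to the bundle of $v''$. A solution chooses $2p$ tokens. They are matched exactly if they come from $p$ triples, one for each $j$, that use every bundle once.

(b) Number the host nodes by $1,\dots,N$. The $p:=2m$ levels are the ordered pairs $(u,v)$ of adjacent pattern nodes. We compose the following bundles of parallel paths in series.

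- For each pattern node $u$, there is a bundle with one path for each $z\in V_u$. This path carries the upper tokens with label $z$ on all levels $(u,v)$.
- For each pattern edge $uv$, there is a bundle with one path for each host edge $zz'$ with $z\in V_u$ and $z'\in V_v$. This path carries the lower token with label $z$ on level $(u,v)$ and the lower token with label $z'$ on level $(v,u)$.

Every $s$-$t$-path contains one upper and one lower token on each level. They are matched exactly if the chosen host edges join the chosen host nodes. □

### 5.3 The Classification

*Proof of Theorem 2.3.* The algorithms are given by Theorems 3.2, 3.3 and 4.3.

Suppose that $w$ is unbounded on $\mathcal F$. Given an instance of $k$-SUM, we enumerate $\mathcal F$ until we find a reserve of width at least $k$. The time for this and the size of the reserve depend only on $k$. By Theorem 5.2, a polynomial-time algorithm for SPP($\mathcal F$) or MSTP($\mathcal F$) would make $k$-SUM fixed-parameter tractable. This implies FPT = W[1]. Indeed, choosing $k$ numbers with a given sum from one list is W[1]-hard (Downey and Fellows, 1995), and colour coding reduces it to the version with $k$ lists (Alon et al., 1995).

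Suppose that $\kappa$ is unbounded on $\mathcal F$. Given a pattern with $m$ edges, we find a reserve with $\kappa(f)\ge4m$ in the same way. In Theorem 5.4(b), both $n$ and $U$ are then bounded by a computable function of $m$ times a fixed polynomial in the size of the host graph. A pseudo-polynomial algorithm for SPP($\mathcal F$) would again imply FPT = W[1]. □

If the parameters grow quickly enough, we obtain classical hardness as well.

**Corollary 5.5.** *Suppose that a reserve $f_m\in\mathcal F$ can be constructed in time polynomial in $m$ for every $m$.*

*(a) If $w(f_m)\ge m$, then SPP($\mathcal F$) and MSTP($\mathcal F$) are NP-hard, even on chains.*

*(b) If $\kappa(f_m)\ge m$ and the values of $f_m$ are polynomially bounded in $m$, then both are strongly NP-hard, even on chains.*

*Proof.* The NP-complete partition problem with numbers $a_1,\dots,a_m$ is $m$-SUM with the lists $\{a_i,-a_i\}$. Thus (a) follows from Theorem 5.2. Part (b) follows from Theorem 5.4(a). □

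For the reserves of Example 2.2, both problems behave as follows.

| Family of reserves | Complexity |
|---|---|
| Rounded quadratic with fixed $\beta$ | polynomial |
| Convex on $\mathit\Gamma$, bounded gaps | polynomial |
| Convex on $\mathit\Gamma$, arbitrary gaps | NP-hard, pseudo-polynomial |
| Linear with a fixed charge | NP-hard, pseudo-polynomial |
| $k(2\bar\Gamma-k)$ | strongly NP-hard |

The last family has two further consequences. With $\bar\Gamma=8m$, Theorem 5.4(b) shows that SPP is W[1]-hard in $w=\bar\Gamma$ even for polynomially bounded magnitude, in contrast to Theorem 3.4. Moreover, under the exponential time hypothesis, partitioned subgraph isomorphism cannot be solved in time $g(m)N^{o(m/\log m)}$ for any function $g$ (Marx, 2010). Under this hypothesis, the exponent in Theorem 4.3 is therefore optimal for SPP up to a factor of $O(\log\kappa)$.

**Remark 5.6.** We do not determine the exact boundary of pseudo-polynomial solvability for MSTP, and Theorem 3.4 indicates that it differs from that for SPP. Let $f_m(k)=k(2m-k)$ for $k\le m$, continued with slope $2m$ up to $\bar\Gamma=2^m$. The arcade number is unbounded on this family. As $w=m\le\log_2n$, MSTP nevertheless has a randomized pseudo-polynomial algorithm.

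## 6 Conclusions

We have related the complexity of globalized Γ-robust paths and trees to the shape of the uncertainty reserve. Any number of short arches can be handled in polynomial time, so a planner may round a fixed quadratic reserve or prescribe a convex one on a grid of fixed mesh. One wide arch, as caused by a fixed charge, already encodes subset-sum problems. A long arcade encodes problems that remain hard for small numbers.

Under FPT ≠ W[1], the resulting classification of recursively enumerable families is complete for shortest paths. For spanning trees, it is complete with respect to polynomial time. Two questions on trees remain open: the exact condition for pseudo-polynomial time, and whether the exponent $w$ in Theorem 3.3 can be halved.

## References

Abboud, A. and Lewi, K. (2013). Exact weight subgraphs and the $k$-sum conjecture. In *Proceedings of ICALP 2013*.

Aissi, H., Bazgan, C., and Vanderpooten, D. (2009). Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197(2):427–438.

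Alemán Espinosa, D., Ibrahimpur, S., and Swamy, C. (2026). Approximation algorithms for norm-budgeted packing problems. arXiv:2607.12437.

Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42(4):844–856.

Barahona, F. and Pulleyblank, W. R. (1987). Exact arborescences, matchings and cycles. *Discrete Applied Mathematics*, 16(2):91–99.

Bärmann, A., Büsing, C., and Liers, F. (2019). Globalized robust optimization with Gamma-uncertainties. Preprint, *Optimization Online*, 2019/06/7253.

Ben-Tal, A., Boyd, S., and Nemirovski, A. (2006). Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Mathematical Programming*, 107(1-2):63–89.

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4):214–229.

Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming*, 98(1-3):49–71.

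Brand, C., Dell, H., and Husfeldt, T. (2018). Extensor-coding. In *Proceedings of STOC 2018*.

Chakrabarty, D. and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC 2019*.

Chen, K., Li, J., Rabani, Y., and Zhang, Y. (2025). New results on a general class of minimum norm optimization problems. arXiv:2504.13489.

Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141(1-2):109–131.

Edmonds, J. (1979). Matroid intersection. *Annals of Discrete Mathematics*, 4:39–49.

Eiben, E., Koana, T., and Wahlström, M. (2024). Determinantal sieving. In *Proceedings of SODA 2024*.

Fellows, M. R., Hermelin, D., Rosamond, F., and Vialette, S. (2009). On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61.

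Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. W. H. Freeman.

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1934). *Inequalities*. Cambridge University Press.

Horowitz, E. and Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21(2):277–292.

Kouvelis, P. and Yu, G. (1997). *Robust Discrete Optimization and its Applications*. Springer.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, 6:85–112.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717.
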